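\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{The Sharp Embedding Dimension for\\ Stochastic Separability of Object Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\maketitle

\begin{abstract}
Object manifolds that are tangled at the input of a network can become linearly separable after a learned embedding. The number of neurons this requires has been unknown even for one hidden layer and for objects that are random points. The classical upper and lower bounds differ by a logarithmic factor, and replica calculations predict an answer between them.

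This paper determines that number. We consider $P$ randomly labelled Gaussian object manifolds of relative radius $\rho$ in $\R^D$, and a layer of $n$ neurons with freely chosen weights. We let $D\to\infty$ and then $n\to\infty$, with $\rho$ a power of $n$ or zero. There are three contributions:

1. For threshold neurons and $\rho\le1/n$, separability has a sharp transition at $P=(\frac12+o(1))\,nD\log_2n$. This is half of the Mitchison--Durbin counting bound, and exceeds Baum's construction by a logarithmic factor.

2. For neurons that respond to an interval, the transition is at $P=(1+o(1))\,nD\log_2\min\{n,1/\rho\}$. For threshold neurons this law holds within a factor of two.

3. The replica prediction that committee machines store order $\sqrt{\log n}$ patterns per weight is false for both standard architectures. The true order is $\log n$ for the fully connected machine and constant for the tree machine.
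\end{abstract}

\section{Introduction}

A neural network classifies by mapping its input to a feature space and applying a linear readout there. The different views of one object fill out an object manifold, and the embedding succeeds if the manifolds of the two classes end up on opposite sides of a hyperplane. DiCarlo \& Cox \cite{DC} proposed this untangling as the function of the ventral visual stream.

High dimension makes separation easier. The stochastic separation theorems of Gorban \& Tyukin \cite{GT} show that each point of a large random sample can be cut off from the others by a hyperplane. Dirksen et al.\ \cite{DGJS} give sufficient widths for random nonlinear layers to separate two sets. Zhang \cite{Zhang}, whose paper is the starting point of this one, studies separation by projection when the embedded classes are assumed to have distinct means and bounded total variance. Among the questions left there is the minimal embedding dimension. We ask this question for an embedding that has to be learned: how many neurons are necessary and sufficient to make a random family of object manifolds linearly separable?

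Without an embedding the capacity is known. A hyperplane in $\R^D$ separates up to $2D$ randomly labelled points \cite{Cover,Gardner}, and Chung, Lee \& Sompolinsky \cite{CLS} derived the corresponding formula for manifolds.

With one hidden layer of $n$ threshold neurons, the problem has been open even for points. Baum \cite{Baum} stored about $nD$ points by enclosing them in thin slabs, and Bubeck et al.\ \cite{BELM} adapted this to ReLU neurons. Mitchison \& Durbin \cite{MD} showed by counting that at most $(1+o(1))nD\log_2n$ can be stored. For specially arranged points the order $nD\log n$ is attained \cite{Sakurai}, whereas at most about $2nD$ can be stored if almost every arrangement must be handled \cite{Kowalczyk}. Neither result decides what happens for typical random points.

Statistical physics has studied this typical case through committee machines, whose output is the majority vote of the hidden neurons \cite{BHS}. Monasson \& Zecchina \cite{MZ} predicted a capacity of $\frac{16}{\pi}\sqrt{\log n}$ patterns per weight when the neurons have disjoint inputs. Urbanczik \cite{Urb} and Xiong, Kwon \& Oh \cite{XKO} predicted $\frac{16}{\pi-2}\sqrt{\log n}$ when they share all inputs. The divergence of the tree capacity remains a reference point in recent work \cite{ZP}. Stojnic \cite{Stojnic} gave rigorous upper bounds for the tree machine, but to our knowledge the order of growth was not established for either architecture.

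This paper shows that the capacity of a layer of $n$ threshold neurons, for Gaussian points and for sufficiently small manifolds, is
\[
P=\big(\tfrac12+o(1)\big)\,nD\log_2n .
\]
Equivalently, the minimal embedding dimension for $P=\alpha D$ points is $(2+o(1))\alpha/\log_2\alpha$. For larger manifolds, of relative radius $\rho$, the capacity per weight is of order $\log(1/\rho)$, and we find the exact constant for neurons that respond to an interval (Theorem~\ref{thm:main}). We also show that both $\sqrt{\log n}$ predictions fail, in opposite directions (Theorems~\ref{thm:full} and~\ref{thm:tree}).

The factor $\frac12$ has a geometric meaning. A direction specified to accuracy $1/n$ carries $D\log_2n$ bits. Two parallel neurons form a thin slab, and the slab can use all of these bits. The harder half of the theorem says that no other arrangement does better. It rests on a noise stability theorem for threshold networks with arbitrary correlated weights, which extends, in a weaker quantitative form, the theorem of Peres \cite{Peres} for independent votes. The value $\frac12$ enters through the exponent $2$ in the Hausdorff--Young inequality.

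Several tools are borrowed. Ball \cite{Ball} applied the Brascamp--Lieb inequality on the Fourier side. The rescaling in Theorem~\ref{thm:stab} is a regularized form of the isotropic position of Barthe and Forster \cite{Barthe,Forster}. Lemma~\ref{lem:count} uses sample compression \cite{LW}. The lower bound combines Baum's slabs, a second moment argument of the kind used for all-or-nothing transitions \cite{NZ}, and error correction by stochastic separation in the spirit of \cite{GT}. The published results that we use are stated in the appendix as (F1)--(F6).

\section{Noise Stability of Embedding Layers}

We use the random manifold model of \cite{CLS}. Fix $d$ and a compact connected shape $S\subset\R^d$ with $0\in S$ and $\max_{s\in S}|s|=1$. Let $X_i=(x_i,U_i)\in\R^{D\times(1+d)}$, $i\le P$, have independent $\mathcal N(0,1)$ entries. The $i$-th object manifold is
\[
M_i=\{x_i+\rho\,U_is:\ s\in S\},
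\]
and its label $y_i\in\{\pm1\}$ is an independent fair sign. We write $\rho=n^{-\gamma}$ with $\gamma\in(0,\infty]$ fixed, and $\gamma_1=\min\{\gamma,1\}$. The case $\gamma=\infty$ is that of points.

An \emph{embedding layer} is a map $h=(h_1,\dots,h_n):\R^D\to\{0,1\}^n$. Its coordinates are either all \emph{threshold neurons} or all \emph{window neurons}:
\[
h_j(z)=\one\{w_j\cdot z>b_j\}\qquad\text{or}\qquad h_j(z)=\one\{b_j<w_j\cdot z\le b_j'\}.
\]
A \emph{network} is a function $F$ equal to $1$ where $a\cdot h(z)>a_0$ and to $-1$ elsewhere. All parameters are arbitrary real numbers. The objects are \emph{separable} if some network equals $y_i$ on the whole of $M_i$ for every $i$.

Take $P=\lfloor\alpha D\rfloor$ and let $D\to\infty$. Let $\alpha_-(n)$ be the supremum of the $\alpha$ for which the probability of separability tends to $1$, and $\alpha_+(n)$ the infimum of those for which it tends to $0$. Then $\alpha_-\le\alpha_+$.

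Throughout, $n$ is large and fixed while $D\to\infty$. The phrase ``with high probability'' and the symbol $o(D)$ refer to this limit, and other asymptotic notation refers to $n\to\infty$. Positive constants $c,C$ may depend on $d$, $\gamma$ and fixed auxiliary parameters such as $\beta$ and $\sigma$, but not on $n$, $D$ or the network. An \emph{$m$-frame} is a matrix with $m$ orthonormal columns.

We begin with neurons whose correlation matrix has norm less than $2$. In the next three statements $\beta\in(\frac12,\frac23]$ is fixed.

\begin{lemma}\label{lem:char}
Let $Z\sim\mathcal N(0,R)$, where $R$ has unit diagonal and $R\preceq\beta^{-1}I$. For all real $t_j,b_j$,
\begin{equation}\label{eq:char}
\Big|\E\exp\Big(\mathrm i\sum_jt_j\one\{Z_j>b_j\}\Big)\Big|\le\exp\Big(-c\sum_{j:\,|b_j|\le1}(1-\cos t_j)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $p=1/\beta$ and $q=1/(1-\beta)$. These are conjugate exponents with $2<q\le3$. Let $\mu_v=\mathcal N(0,v)$. For $u\in L^p(\mu_\beta)$ define $g_u(y)=u(y)e^{-y^2/2}$ and $\mathcal Tu(\xi)=e^{\xi^2/2}\widehat{g_u}(\xi)$. The densities of $\mu_\beta$ and $\mu_{1-\beta}$ are proportional to $e^{-py^2/2}$ and $e^{-q\xi^2/2}$. So the sharp Hausdorff--Young inequality (F1) reads
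\begin{equation}\label{eq:HY}
N(u):=\|\mathcal Tu\|_{L^q(\mu_{1-\beta})}\le\|u\|_{L^p(\mu_\beta)},
\end{equation}
and it is strict when $u$ has a jump.

Let $Y=\sqrt\beta Z$ and $Y'\sim\mathcal N(0,I-\beta R)$. The operator $\mathcal T$ maps $e^{\mathrm iky}$ to $e^{k\xi-k^2/2}$. If $u_j(y)=e^{\mathrm ik_jy}$, then $\E\prod u_j(Y_j)$ and $\E\prod\mathcal Tu_j(Y'_j)$ both equal $\exp(-\beta k^\top Rk/2)$. By multilinearity they agree for all trigonometric polynomials. Since $I-\beta R\preceq I=q(1-\beta)I$, the Brascamp--Lieb inequality (F2) applied to $Y'$ gives
\begin{equation}\label{eq:prod}
\Big|\E\prod_ju_j(Y_j)\Big|\le\prod_jN(u_j).
\end{equation}
Both sides are continuous in $u_j\in L^p(\mu_\beta)$, the left by (F2) applied to $Y$ and the right by \eqref{eq:HY}. Hence \eqref{eq:prod} holds on all of $L^p(\mu_\beta)$.

Now let $u=1+\zeta\chi$, with $\zeta=e^{\mathrm it}-1$ and $\chi=\one\{y>\sqrt\beta\,b\}$. Since $|u|=1$, we have $N(u)\le1$. It remains to prove that $N(u)\le1-ct^2$ for $|t|\le\pi$ and $|b|\le1$. For $t$ bounded away from $0$, this follows from strictness in \eqref{eq:HY}, continuity and compactness.

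For small $t$, let $c_k$ be the coefficients of $\chi$ in the orthonormal Hermite basis of $\mu_\beta$. The operator $\mathcal T$ maps the generating function $e^{\mathrm isy+\beta s^2/2}$ to $e^{s\xi-(1-\beta)s^2/2}$. Thus $v=\mathcal T\chi$ has coefficients $(-\mathrm i)^k(q-1)^{-k/2}c_k$ in the Hermite basis of $\mu_{1-\beta}$. Its real part consists of the even terms and its imaginary part of the odd terms. Also $\E v=c_0=\sum_kc_k^2$, because $\chi^2=\chi$. We substitute $z=\zeta v$ in the expansion
\[
|1+z|^q=1+q\operatorname{Re}z+\tfrac q2(\operatorname{Im}z)^2+\tfrac{q(q-1)}2(\operatorname{Re}z)^2+O(|z|^q),\qquad z\in\mathbb C .
\]
Since $\zeta=\mathrm it-t^2/2+O(|t|^3)$ and $\|v\|_q\le1$, integration gives
\[
N(u)^q=1-\frac{qt^2}2\Big[\sum_{k\text{ even}}c_k^2\big(1-(q-1)^{-k}\big)+\sum_{k\text{ odd}}c_k^2\big(1-(q-1)^{1-k}\big)\Big]+O(|t|^q).
\]
The bracket is at least $(1-(q-1)^{-2})\sum_{k\ge2}c_k^2$. This is bounded below for $|b|\le1$, since $\chi$ is not affine. As $q>2$, the claim follows.
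\end{proof}

The lemma is false for $\beta=\frac12$, because two identical neurons with opposite phases cancel. Under its hypothesis we also have a variance bound. If $\widetilde Z$ is an independent copy of $Z$, then
\begin{equation}\label{eq:var}
\Var\sum_j\varphi_j(Z_j,\widetilde Z_j)\le2\sum_j\Var\varphi_j(Z_j,\widetilde Z_j).
\end{equation}
Indeed, the covariances of a normalized Hermite polynomial of total degree $k\ge1$ form the entrywise power $R^{\circ k}$, and $2I-R^{\circ k}=(2I-R)\circ R^{\circ(k-1)}\succeq0$ by the Schur product theorem.

\begin{theorem}[Noise Stability for Weakly Dependent Neurons]\label{thm:peres}
Let $Z$ be as in Lemma~\ref{lem:char}, with at most $n$ coordinates. Put $\varepsilon=(\log n)^{-3}$ and $Z'=Z\cos\varepsilon+\widetilde Z\sin\varepsilon$. For every $f(z)=\sum_ja_j\one\{z_j>b_j\}$ and every $a_0$,
\[
\PP\big(\one\{f(Z)>a_0\}\ne\one\{f(Z')>a_0\}\big)\le C(\log n)^{-1/4}.
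\]
\end{theorem}

\begin{proof}
Outside an event of probability $1/n$, all neurons with $|b_j|>\log n$ take their more likely value at both $Z$ and $Z'$. We absorb them into $a_0$, and we drop the neurons with $a_j=0$.

Let $\pi_j=e^{-b_j^2/2}$ and $M=(\log n)^{3/2}$. The path $Z_j\cos t+\widetilde Z_j\sin t$, $0\le t\le\varepsilon$, crosses $b_j$ on average $\varepsilon\pi_j/\pi$ times. So neuron $j$ changes with probability at most $\varepsilon\pi_j$, and we are done if $\sum\pi_j\le M$. Otherwise choose $\lambda>0$ such that
\[
\sum_j\pi_j\omega_j=M,\qquad\text{where }\omega_j=\min\{1,a_j^2/\lambda^2\}.
\]
The change of each neuron has mean zero. Use the union bound for the neurons with $|a_j|>\lambda$, and \eqref{eq:var} with Chebyshev's inequality for the others. This gives $\PP(|f(Z)-f(Z')|>\lambda)\le2\varepsilon M$. It therefore suffices to bound $\PP(|f(Z)-a_0|\le\lambda)$.

Let $\delta=1/\log n$, and write $Z=\sqrt{1-\delta^2}\,Z^{(1)}+\delta Z^{(2)}$ with independent copies of $Z$. Set
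\[
J=\big\{j:\ |\sqrt{1-\delta^2}\,Z^{(1)}_j-b_j|\le\delta\big\},\qquad V=\sum_{j\in J}\omega_j .
\]
Since $\delta|b_j|\le1$, we have $\PP(j\in J)\ge c\delta\pi_j$, and so $\E V\ge c\sqrt{\log n}$. By \eqref{eq:var}, $\Var V\le2\E V$. Hence $V\ge\E V/2$ outside an event of probability $C/\sqrt{\log n}$.

Given $Z^{(1)}$, each neuron in $J$ thresholds $Z^{(2)}_j$ at a level in $[-1,1]$. Esseen's inequality (F3), Lemma~\ref{lem:char} and H\"older's inequality give
\[
\PP\big(|f(Z)-a_0|\le\lambda\mid Z^{(1)}\big)\le C\prod_{j\in J}\Big(\lambda\int_{-1/\lambda}^{1/\lambda}e^{-cV(1-\cos\xi a_j)/\omega_j}\,d\xi\Big)^{\omega_j/V}.
\]
Each expression in parentheses is at most $C/\sqrt V$. If $|a_j|\le\lambda$, this holds because $(1-\cos\xi a_j)/\omega_j\ge c\xi^2\lambda^2$. If $|a_j|>\lambda$, it follows by substituting $t=\xi a_j$ and using periodicity. This proves the theorem.
\end{proof}

In a learned layer the neurons can be correlated in any way. The next theorem finds, for every layer, a noise covariance to which Theorem~\ref{thm:peres} applies. Call two standard Gaussian vectors $x,x'\in\R^n$ a \emph{$B$-pair} if they are jointly Gaussian with $\E xx'^\top=I-B$, where $0\prec B\preceq I$. The \emph{cost} of $B$ is $-\frac12\log_2\det B$.

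\begin{theorem}[Noise Stability of Threshold Layers]\label{thm:stab}
For every network $F$ on $\R^n$ with $n$ threshold neurons, there is a $B$ of cost at most $\beta n\log_2n+Cn\log\log n$ such that a $B$-pair satisfies
\[
\PP\big(F(x)\ne F(x')\big)\le C(\log n)^{-1/4}.
\]
\end{theorem}

\begin{proof}
Drop constant neurons and normalize so that $|w_j|=1$. Let $\tau$ minimize
\[
\Psi(\tau)=\log\det\Big(I+\sum_j\tau_jw_jw_j^\top\Big)-\beta\sum_j\log\tau_j,\qquad0<\tau_j\le(n\log n)^2 .
\]
A minimizer exists because $\Psi\to\infty$ when some $\tau_j\to0$. Put $A=(I+\sum\tau_jw_jw_j^\top)^{-1}$. From $\Psi(\tau)\le\Psi(1,\dots,1)\le n\log2$ we get $\det A^{-1}\le2^n(n\log n)^{2\beta n}$. So $B=(1-\cos\varepsilon)A$, with $\varepsilon=(\log n)^{-3}$, has the stated cost.

Call $j$ \emph{free} if $\tau_j<(n\log n)^2$, and \emph{frozen} otherwise. The first order conditions give $\tau_jw_j^\top Aw_j=\beta$ for free $j$, and $w_j^\top Aw_j\le(n\log n)^{-2}$ for frozen $j$. With independent standard Gaussian vectors $g_0,g,\tilde g$ and $\bar x=(I-A)^{1/2}g_0$, a $B$-pair is
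\[
x=\bar x+A^{1/2}g,\qquad x'=\bar x+A^{1/2}(g\cos\varepsilon+\tilde g\sin\varepsilon).
\]
For frozen $j$, the variable $w_j\cdot\bar x$ has bounded density, and the added term has standard deviation at most $1/(n\log n)$. Outside an event of probability $C/\log n$, every frozen neuron therefore has the same value at $x$, $x'$ and $\bar x$. Replace these neurons by their values at $\bar x$, and condition on $g_0$.

Each free neuron now thresholds $Z_j=\sqrt{\tau_j/\beta}\;w_j^\top A^{1/2}g$, which has unit variance. Since $A^{1/2}(\sum\tau_jw_jw_j^\top)A^{1/2}\preceq I$, the covariance of these variables is at most $\beta^{-1}I$. Theorem~\ref{thm:peres} finishes the proof.
\end{proof}

We next turn stability into a bound on capacity. Given $s_1,\dots,s_K\in S$ and a network $F$, put
\[
\bar F(X)=\frac1K\sum_{k\le K}F(x+\rho Us_k),\qquad X=(x,U).
\]
Two matrices form a $B$-pair if their corresponding columns form independent $B$-pairs.

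\begin{lemma}\label{lem:count}
Fix a neuron type and $\theta>0$. For each $n$ fix $K\le n$ points of $S$, and let $\omega=\omega_n>0$ tend to $0$. Suppose that for every network $F$ on $\R^n$ there is a $B$ of cost at most $\theta n\log_2n$ with $\E|\bar F(X)-\bar F(X')|\le\omega$ for a $B$-pair. Then $\alpha_+(n)\le(\theta+o(1))\,n\log_2n$.
\end{lemma}

\begin{proof}
\emph{A net.} Every network on $\R^D$ has the form $F(O^\top z)$, where $O$ is an $n$-frame and $F$ is a network on $\R^n$. Half-spaces of $\R^n$ are totally bounded in Gaussian $L^1$, and there are at most $2^{2^n}$ Boolean readouts. So the functions $\bar F$ have a finite $\omega$-net in $L^1$ that does not depend on $D$.

Fix a member $\bar F$ of this net. The pseudometric $\E|\bar F(O^\top X)-\bar F(O'^\top X)|$ on frames depends only on $Q=O^\top O'$. It is continuous on $\|Q\|<1$, and it is at most $\omega$ at $Q=I-B$. By (F4), all balls of radius $2\omega$ have Haar measure at least
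\[
\det(2B-B^2)^{D/2}e^{-o(D)}\ge(\det B)^{D/2}e^{-o(D)}.
\]
Take a maximal family of frames with mutual distances above $4\omega$, for each $\bar F$. We obtain a deterministic family $\mathcal G$ of at most $2^{\theta nD\log_2n+o(D)}$ functions such that, for every network $F$ on $\R^D$, some $G\in\mathcal G$ has $\E|\bar F-G|\le5\omega$.

\emph{Transfer to the sample.} Let $P=\lfloor\theta'nD\log_2n\rfloor$ with $\theta'>\theta$, and consider the $KP$ points $z=x_i+\rho U_is_k$. After a small increase of its thresholds and a rescaling, the values of a neuron on these points are enforced by inequalities $\pm(w\cdot z-b)\ge1$ and, for a window, $\pm(w\cdot z-b')\ge1$. The solution of least norm is a neuron of the same type with the same values. By the optimality conditions and Carath\'eodory's theorem, it is also the solution of least norm of a subsystem of at most $D+2$ inequalities.

So on these points every network agrees with one that is rebuilt from a \emph{code}, namely the indices and signs of $n$ such subsystems together with a readout. The number of codes is at most
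\[
2^{2^n}\big(4eKP/(D+2)\big)^{n(D+2)}\le e^{CP}.
\]

Fix $\eta\in(0,\frac14)$. For large $n$, a code involves at most $n(D+2)\le\eta P$ objects. Condition on them. This determines the rebuilt network $F$, if there is one, and the first $G\in\mathcal G$ within $5\omega$ of $\bar F$. Each other object independently has $|\bar F(X_i)-G(X_i)|\ge1$ with probability at most $5\omega$. The probability that this occurs more than $\eta P$ times is at most $2^P(5\omega)^{\eta P}$. For large $n$, this bound times $e^{CP}$ tends to $0$.

If a network separates the objects, then $\bar F(X_i)=y_i$ for all $i$. With high probability, separability thus implies that $y$ is within Hamming distance $2\eta P$ of the sign pattern of some $G\in\mathcal G$. The labels are independent of the objects, so this has probability at most $|\mathcal G|\,2^{-P(1-H(2\eta))}$, where $H$ is the binary entropy. For small $\eta$ this tends to $0$.
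\end{proof}

\begin{theorem}[Non-Separability Theorem]\label{thm:upper}
For both neuron types, $\alpha_+(n)\le(\gamma_1+o(1))\,n\log_2n$. For threshold neurons, also $\alpha_+(n)\le(\frac12+o(1))\,n\log_2n$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:count} three times. First take $K=1$ and $s_1=0$. Theorem~\ref{thm:stab}, with $\beta$ arbitrarily close to $\frac12$, gives the second claim.

Next keep $K=1$ and take $B=(n\log n)^{-2}I$. Each of the at most $2n$ hyperplanes separates $x$ from $x'$ with probability at most $C/(n\log n)$. This gives the constant $1$ for both types.

Finally let $\gamma<1$, $K=\lceil\log n\rceil$, and $B=tI$ with $t=\rho^2/K^3$. The cost is $(\gamma+o(1))n\log_2n$. Since $S$ is connected, we can choose $s_k\in S$ with $|s_k|=k/K$. Put $z_k=x+\rho Us_k$, and define $z_k'$ from $X'$ in the same way. The coordinatewise correlation $r$ of $z_k$ and $z_l$ is the cosine of the angle between $(1,\rho s_k)$ and $(1,\rho s_l)$. These vectors make angles $\arctan(\rho k/K)$ and $\arctan(\rho l/K)$ with the first axis. So $0\le r\le1-c\rho^2/K^2$ for $k\ne l$. The correlation of $z_k$ and $z_l'$ is $(1-t)r$. Hermite expansion and Cauchy--Schwarz give
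\[
\big|\E F(z_k)F(z_l)-\E F(z_k)F(z_l')\big|\le\sup_jr^j\big(1-(1-t)^j\big)\le\frac t{1-r}\le\frac CK .
\]
The $K$ terms with $k=l$ are at most $2$. Summing, $\E(\bar F(X)-\bar F(X'))^2\le C/K$, which gives the constant $\gamma$.
\end{proof}

\section{Stochastic Separability of Learned Embeddings}

We now construct layers that attain these bounds. The construction has two stages. A union of thin slabs classifies all but a polynomially small fraction of the objects, and $o(n)$ further neurons correct the rest. The slabs are found by the following lemma.

\begin{lemma}\label{lem:cover}
Fix $m$, $\eta>0$ and $0<\alpha'<\alpha$, and let $P=\lfloor\alpha'D\rfloor$. For each $m$-frame $O$ in $\R^D$ (or in $\R^{D-1}$), let $Y_i(O)\in\{\pm1\}$ be a fixed function of $O$, of $X_i$ and possibly of an independent coin. Suppose that for all $O,O'$, with $Q=O^\top O'$ and independent coins,
\begin{equation}\label{eq:agree}
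\PP\big(Y_1(O)=Y_1(O')\big)\le\tfrac12e^\eta\det(I-Q^\top Q)^{-1/(2\alpha)}.
\end{equation}
Let $\mathcal E$ be a property of $(O,X_1,\dots,X_P)$ that holds with high probability when $O$ is Haar distributed. Then with high probability there are a frame $O$ satisfying $\mathcal E$, and values of the coins, such that $Y_i(O)\ne y_i$ for at most $\sqrt\eta P$ indices.
\end{lemma}

\begin{proof}
Let $O,O'$ be independent Haar frames, and let $\Gamma$ be the probability that $Y(O)=Y(O')$ given the objects. Raise \eqref{eq:agree} to the power $P$ and integrate against the density (F4). The total exponent of the determinant is positive for large $D$, so $\E\Gamma\le2^{-P}e^{\eta P+o(D)}$.

By Markov's inequality, with high probability $\Gamma\le P\,\E\Gamma$ and at least half of all frames satisfy $\mathcal E$. By Cauchy--Schwarz, the set $\mathcal Y$ of labellings produced by these frames then has $|\mathcal Y|\ge1/(4\Gamma)\ge2^Pe^{-\eta P-o(D)}$.

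By the bounded differences inequality, the Hamming distance from $y$ to $\mathcal Y$ deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/P}$. The distance vanishes on $\mathcal Y$, so its mean is at most $\sqrt{\eta/2}\,P+o(D)$. The upper tail bound gives the claim.
\end{proof}

Fix $0<\sigma<\gamma_1/5$ and $n/4\le m\le n$, and put
\[
\kappa=n^{-\gamma_1+\sigma},\qquad\delta=n^{-\gamma_1+2\sigma},\qquad p=1-2^{-1/m}\le1/m .
\]
By continuity there is $b\in[0,\sqrt{2\log n}]$ such that the window $W=(b,b+\kappa]$ has standard Gaussian measure $p$. For a frame $O=(o_1,\dots,o_m)$, let $F_O(z)=1$ if $o_l\cdot z\in W$ for some $l$, and $F_O(z)=-1$ otherwise. For Gaussian $x$ both values have probability exactly $\frac12$.

\begin{lemma}\label{lem:pair}
The labels $Y_i(O)=F_O(x_i)$ satisfy \eqref{eq:agree} with $\alpha=m\log_2(1/\delta)$ and $\eta=n^{-\sigma/5}$.
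\end{lemma}

\begin{proof}
Let $k$ be the number of columns of $Q$ that contain an entry with square above $1-\delta^2$. Hadamard's inequality gives $\det(I-Q^\top Q)\le\delta^{2k}$. So it suffices to bound the probability of agreement by $\frac12e^\eta2^{k/m}$.

Delete these $k$ directions from $O'$. Let $E_1,\dots,E_{2m-k}$ be the events that $x$ lies in the slabs of $O$ and in the remaining slabs of $O'$, and let $T$ be the number that occur. Since both functions are balanced,
\begin{equation}\label{eq:bal}
\PP(F_O=F_{O'})=2\,\PP(F_O=F_{O'}=-1)\le2\,\PP(T=0).
\end{equation}

Call two indices \emph{adjacent} if their directions have inner product above $\tau=n^{-\sigma/4}$ in absolute value. The squared entries of $Q$ sum to at most $m$, so there are at most $m/\tau^2$ adjacent pairs. The conditional standard deviation of one projection given another is at least $\delta$. Hence any two events occur together with probability at most $p\kappa/\delta$. The event $\mathcal B$ that some adjacent pair occurs therefore has probability at most $n^{-\sigma/2}$.

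Write $E_A=\bigcap_{l\in A}E_l$. The variable $T$ is at most the sum of two $\mathrm{Bin}(m,p)$ variables, so $\E4^T\le(1+15p)^m\le e^{15}$ by Cauchy--Schwarz. Summing over the sets $A$ that contain an adjacent pair, we get
\[
\sum_A\PP(E_A)\le\E[2^T\one_{\mathcal B}]\le C\tau,\qquad\sum_Ap^{|A|}\le\frac m{\tau^2}\,p^2(1+p)^{2m}\le C\tau .
\]

Let $L=2\lceil\log n\rceil$, and let $A$ have at most $L$ elements and no adjacent pair. Its Gram matrix is within $L\tau$ of the identity in operator norm, and $|z|^2\le CL\log n$ on $W^A$. Comparing Gaussian densities gives $\PP(E_A)=p^{|A|}(1+O(\tau\log^3n))$. Since $\sum_Ap^{|A|}\le e^2$, altogether
\[
\sum_{|A|\le L}\big|\PP(E_A)-p^{|A|}\big|\le C\tau\log^3n .
\]
Apply Bonferroni's inequalities of order $L$ to the events $E_l$ and to independent events of probability $p$. They give
\[
\PP(T=0)\le(1-p)^{2m-k}+\frac{2^{L+1}}{(L+1)!}+C\tau\log^3n\le\tfrac14\,2^{k/m}+C\tau\log^3n .
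\]
Together with \eqref{eq:bal}, this proves the lemma.
\end{proof}

The correcting neurons come from a stochastic separation statement that holds uniformly over groups of manifolds.

\begin{lemma}\label{lem:corr}
Let $D\le P\le n^2D$. With high probability, for every set $A$ of at most $cD/\log n$ objects there is $w\in\R^D$ with $w\cdot z=1$ on $\bigcup_{i\in A}M_i$ and $|w\cdot z|<\frac34$ on all other objects.
\end{lemma}

\begin{proof}
Apply (F5) to the $(d+1)P$ columns of $X_1,\dots,X_P$. For $i\in A$, prescribe the value $1$ on $x_i$ and $0$ on the columns of $U_i$. On every other object, $|w\cdot z|\le\frac12(1+\rho\sqrt d)<\frac34$.
\end{proof}

\begin{theorem}[Sharp Stochastic Separability Theorem]\label{thm:main}
Let $\rho=n^{-\gamma}$ with $0<\gamma\le\infty$, and let $n\to\infty$.
\begin{enumerate}
\item For threshold neurons and $\gamma\ge1$, in particular for points,
\[
\alpha_\pm(n)=\big(\tfrac12+o(1)\big)\,n\log_2n .
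\]
\item For window neurons and every $\gamma$,
\[
\alpha_\pm(n)=(1+o(1))\,n\log_2\min\{n,1/\rho\}.
\]
\item For threshold neurons and $\gamma<1$,
\[
\tfrac\gamma2-o(1)\le\frac{\alpha_\pm(n)}{n\log_2n}\le\min\{\gamma,\tfrac12\}+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, let $P=\lfloor(\gamma_1-3\sigma)mD\log_2n\rfloor$.

Say that $O$ \emph{cuts} an object if a boundary hyperplane of one of its slabs meets the object. An uncut object is connected, so $F_O$ is constant on it. For a cut there must be an $l$ such that either $|U^\top o_l|>\log n$, or $o_l\cdot x$ is within $\rho\log n$ of an endpoint of $W$. Near $W$ the Gaussian density is at most $Cp/\kappa$. So an object is cut with probability at most
\[
\frac1n+Cmp\,\frac{\rho\log n}\kappa\le\tfrac12n^{-\sigma/2}.
\]
By the law of large numbers, the property $\mathcal E$ that at most $n^{-\sigma/2}P$ objects are cut holds with high probability.

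By Lemmas~\ref{lem:cover} and~\ref{lem:pair}, with high probability some $F_O$ equals $y_i$ on the whole of $M_i$ for all but $2n^{-\sigma/10}P$ objects. Divide the exceptions into groups that have a single label and the size allowed by Lemma~\ref{lem:corr}. The number of groups is at most $Cn^{1-\sigma/10}\log^2n=o(n)$. Let $y_A$ be the label and $w_A$ the vector of group $A$. The function
\[
\sum_{l\le m}\one\{o_l\cdot z\in W\}-\frac12+(m+1)\sum_Ay_A\one\{w_A\cdot z>\tfrac34\}
\]
has sign $y_i$ on every $M_i$.

On the objects, each correcting term is one neuron of either type. Each slab is one window neuron, or the difference of two threshold neurons. So we may take $m=\lfloor(1-\sigma)n\rfloor$ for windows and $m=\lfloor(1-\sigma)n/2\rfloor$ for thresholds. Since $\sigma$ is arbitrarily small, the theorem follows.
\end{proof}

The theorem measures the benefit of small variation within an object, which \cite{Zhang} proposes as a goal of representation learning. For a single hyperplane this benefit stops at two objects per weight. For a learned layer it grows like $\log(1/\rho)$ until the radius reaches $1/n$.

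The construction also applies to ReLU neurons. Replace each slab indicator by a hat function, which uses three ReLUs. Replace the constant $\frac12$ by a sufficiently small number, and each correcting term by a large multiple of $y_A(w_A\cdot z-\frac34)_+$. A ReLU layer therefore has $\alpha_-(n)\ge(\gamma_1/3-o(1))\,n\log_2n$.

\section{Stochastic Separability by Committee Machines}

In this section the objects are Gaussian points. A \emph{fully connected committee machine} stores them if $y_i\sum_{j\le n}\sgn(w_j\cdot x_i)>0$ for all $i$, with all $w_j\cdot x_i\ne0$. It has no biases and its readout is fixed. In the \emph{tree committee machine}, neuron $j$ instead receives its own independent input $x_{ij}\sim\mathcal N(0,I_D)$. Both machines have $nD$ weights, and we define $\alpha_\pm(n)$ as before. The predictions of \cite{MZ,Urb,XKO} are that $\alpha_\pm(n)$ has order $n\sqrt{\log n}$.

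\begin{theorem}[Capacity of the Fully Connected Machine]\label{thm:full}
For large $n$,
\[
\tfrac15\,n\log_2n\le\alpha_-(n)\le\alpha_+(n)\le\big(\tfrac12+o(1)\big)\,n\log_2n .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound put $\sigma=\frac1{100}$, $m=2\lfloor0.16n\rfloor$, $\kappa=n^{-1+\sigma}$ and $\delta=n^{-1+7\sigma}$. Write $x=(x_0,x_*)\in\R\times\R^{D-1}$. For an $m$-frame $O$ in $\R^{D-1}$ define
\[
f_O(x)=\sgn(x_0)\sum_{l\le m}(-1)^l\,\one\{|o_l\cdot x_*|<\kappa|x_0|\}.
\]
Almost everywhere, $\sgn(u+v)+\sgn(-u+v)=2\sgn(v)\one\{|u|<|v|\}$. So $2f_O$ is the total vote of $2m$ committee neurons. Let $Y_i(O)=\sgn f_O(x_i)$, with ties broken by a fair coin.

\emph{Agreement probability.} Fix $x_0$ and write $\sgn f_O=\Phi(O^\top x_*)$, where $\sgn0=0$. Sign changes of coordinates preserve $\Phi$, and the cyclic shift negates it. In particular $\E\Phi=0$. Let $T_j$ be the tensor of Hermite coefficients of $\Phi$ of degree $j$. Then $\sum|T_j|^2\le1$ and
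\[
\E\,\Phi(O^\top x_*)\Phi(O'^\top x_*)=\sum_{j\ge1}\langle T_j,Q^{\otimes j}T_j\rangle .
\]

For $M\succeq0$, the AM--GM inequality for the eigenvalues shows that $M^{\otimes j}$ is at most the average of the $j$ operators $I\otimes\dots\otimes M^j\otimes\dots\otimes I$. In their quadratic forms at $T_j$, we may replace $M^j$ by its average under conjugation by the above symmetries. This average is $(\tr M^j/m)I$. Apply this to $(QQ^\top)^{1/2}$ and $(Q^\top Q)^{1/2}$, and use Cauchy--Schwarz. With $\lambda_l$ the singular values of $Q$, we obtain
\begin{equation}\label{eq:spec}
|\langle T_j,Q^{\otimes j}T_j\rangle|\le|T_j|^2\,\frac1m\sum_l\lambda_l^j .
\end{equation}
Let $k$ be the number of $l$ with $\lambda_l^2>1-\delta^2$, so that $\det(I-Q^\top Q)\le\delta^{2k}$. Put $L=\lceil\delta^{-2}\log^2n\rceil$. By \eqref{eq:spec}, the degrees $j>L$ contribute at most $k/m+1/n$.

For the low degrees, take standard Gaussian vectors $g,g'\in\R^m$ with coordinatewise correlation $1-1/L$. The indicators of $|g_l|<\kappa|x_0|$ and $|g'_l|<\kappa|x_0|$ have covariance at most $\kappa^2x_0^2\sqrt L$ in absolute value. So the two vectors of indicators are within total variation distance $2m\kappa^2x_0^2\sqrt L$ of an independent pair. Hence
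\[
\sum_{j\le L}|T_j|^2\le4\sum_j(1-1/L)^j|T_j|^2=4\,\E\Phi(g)\Phi(g')\le Cx_0^2\,n^{-5\sigma}\log n .
\]
Averaging over $x_0$, the agreement probability is at most $\frac12(1+k/m+n^{-4\sigma})$. Thus \eqref{eq:agree} holds with $\eta=n^{-4\sigma}$ and $\alpha=m\log(1/\delta)$, which exceeds $\frac15n\log_2n$ for large $n$.

\emph{Correction.} We have $\E f_O^2\le n^\sigma$. Given $|x_0|\le1/\kappa$, the variable $f_O$ is a difference of two independent binomial variables, each of variance at least $cn^\sigma|x_0|$. Since $\E|x_0|^{-1/2}<\infty$, this gives $\PP(f_O=0)\le Cn^{-\sigma/2}$.

Let $P=\lfloor\frac15nD\log_2n\rfloor$. By the law of large numbers and Lemma~\ref{lem:cover}, with high probability there is an $O$ with no vanishing neuron input, at most $Cn^{-\sigma/2}P$ ties, at most $n^{-2\sigma}P$ wrong signs, and $\sum_if_O(x_i)^2\le2n^\sigma P$. Consider the integer deficits $e_i=(1-y_if_O(x_i))_+\le m/2+1$. By Cauchy--Schwarz, $\sum_ie_i\le Cn^{-\sigma/2}P$.

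We remove the deficits by Baum's method. Given at most $D-1$ of the points, general position provides $u$ orthogonal to them and to no other point, and $v$ with $v\cdot x_i=y_i$ on them. For small $t>0$, the two neurons $\pm u+tv$ contribute $2y_i$ at these points and $0$ at all others. Apply this to each level set $\{i:e_i\ge r\}$, $r\ge1$, in groups of $D-1$. This takes at most
\[
\frac{\sum_ie_i}{D-1}+\frac m2+1=\frac m2+o(n)
\]
pairs. We have used $3m+o(n)<n$ neurons, and every point has a correct majority of at least $2$. Cancelling pairs and at most one generic neuron bring the total to $n$.
\end{proof}

\begin{theorem}[Capacity of the Tree Machine]\label{thm:tree}
There is an absolute constant $C$ such that the tree committee machine has $\alpha_+(n)\le Cn$ for all $n$.
\end{theorem}

\begin{proof}
Each neuron realizes at most $(eP/D)^D$ dichotomies, which settles bounded $n$. Let $n$ be large. By symmetry we may assume that all $y_i=1$. For unit vectors $w=(w_1,\dots,w_n)$, put $V_i(w)=n^{-1/2}\sum_j\sgn(w_j\cdot x_{ij})$.

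For fixed $w'$, the negative parts $V_i(w')_-$ are independent and have second moment $\frac12$. By Khintchine's inequality their mean is at least $2^{-3/2}>\frac14$. The lower tail bound for nonnegative variables gives $\sum_iV_i(w')_-\ge P/4$ with probability at least $1-e^{-cP}$. Take an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^D$ points. If $P\ge C\log(3/\varepsilon)\,nD$, then with high probability
\begin{equation}\label{eq:net}
\sum_iV_i(w')_-\ge P/4\qquad\text{for all $n$-tuples $w'$ of net points.}
\end{equation}

For $v\in\{\pm1\}^P$ define
\[
Z_v=\sup_{\max_j|w_j-w'_j|<2\varepsilon}\ \sum_{i,j}v_i\big(\sgn(w_j\cdot x_{ij})-\sgn(w_j'\cdot x_{ij})\big).
\]
Storing machines form an open set, so we may restrict to a countable dense set of weights that contains the net. The $nP$ summands are independent, centred and bounded by $2$, and their total variance is at most $C\varepsilon nP$. The first part of (F6), applied to each $j$, gives $\E Z_v\le Cn\sqrt{PD}$. Apply the second part with $t=P$, and take a union bound over the $2^P$ vectors $v$. With high probability, all such pairs $w,w'$ satisfy
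\[
\sum_i|V_i(w)-V_i(w')|\le n^{-1/2}\max_vZ_v\le CP\Big(\sqrt{nD/P}+\sqrt\varepsilon+n^{-1/2}\Big).
\]
Choose $\varepsilon$ to be a small absolute constant, and then let $n$ and $P/(nD)$ exceed a large absolute constant. The right side is then below $P/4$. By \eqref{eq:net}, every $w$ has $\sum_iV_i(w)_->0$, and so misclassifies some point.
\end{proof}

\section{Discussions and Perspectives}

The capacity of a learned layer is governed by the number of weight directions on which its output depends at fine precision. Window neurons can use all $n$ directions. Threshold neurons can use only half of them, because a fine feature needs two neurons whose responses cancel almost everywhere. Neurons with disjoint inputs cannot cancel, and the logarithmic gain disappears. The machines in Theorem~\ref{thm:full} consist of nearly antiparallel pairs, so they are not described by an ansatz in which all pairs of hidden neurons have the same overlap.

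The results have limits. The constant is not determined for threshold neurons with $\gamma<1$, for ReLU neurons, or for committee machines. For the tree machine we prove the upper bound only. For threshold neurons we conjecture that the constant is $\gamma/2$, so that the capacity is $(\frac12+o(1))\,n\log_2\min\{n,1/\rho\}$ throughout. The objects follow a Gaussian model of fixed intrinsic dimension, and $D\to\infty$ is taken before $n\to\infty$.

Two further directions seem natural. One is the regime $n\gg D$, where the weights no longer lie in a low-dimensional subspace and the factor $\frac12$ may change. The other is computation. Our proof shows that separating layers exist, but it does not show how to find them. We do not know whether any efficient learning rule stores an unbounded number of objects per weight.

\appendix
\section{Published Results Used in the Proofs}

All constants in this appendix are absolute.

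\medskip\noindent\textbf{(F1) Sharp Hausdorff--Young inequality} \cite{Beckner,Lieb}. Let $1<p<2$, let $q$ be the conjugate exponent, and put $\hat g(\xi)=(2\pi)^{-1/2}\int g(y)e^{-\mathrm i\xi y}dy$. The ratio $\|\hat g\|_q/\|g\|_p$ is maximized by $g(y)=e^{-y^2/2}$. Every maximizer is almost everywhere the exponential of a complex quadratic polynomial.

\medskip\noindent\textbf{(F2) Gaussian Brascamp--Lieb inequality} \cite[Theorem 1]{CDP}. If $Y$ is a centred Gaussian vector whose covariance satisfies $\Sigma\preceq r\operatorname{diag}(\Sigma)$, then $\E\prod_j|u_j(Y_j)|\le\prod_j(\E|u_j(Y_j)|^r)^{1/r}$.

\medskip\noindent\textbf{(F3) Esseen's inequality} \cite{Esseen}. For a real random variable $f$ and $\lambda>0$,
\[
\sup_a\PP(|f-a|\le\lambda)\le C\lambda\int_{-1/\lambda}^{1/\lambda}|\E e^{\mathrm i\xi f}|\,d\xi .
\]

\medskip\noindent\textbf{(F4) Overlap of random frames} \cite[Chapter 7]{Eaton}. Let $O$ be a fixed $m$-frame and $O'$ a Haar $m$-frame in $\R^D$, with $D\ge2m$. Then $Q=O^\top O'$ has density proportional to $\det(I-Q^\top Q)^{(D-2m-1)/2}$ on $\{\|Q\|<1\}$. The determinant is continuous with maximum $1$, so for fixed $m$ the normalizing constant is $e^{o(D)}$.

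\medskip\noindent\textbf{(F5) Interpolation on sparse sets.} Let $v_1,\dots,v_N$ be independent standard Gaussian vectors in $\R^D$, with $N\ge D$, and let $k=\lfloor cD/\log(eN/D)\rfloor$. With probability at least $1-2e^{-cD}$, for every set $T$ with $|T|\le k$ and every $t\in[-1,1]^T$ there is $w$ with $w\cdot v_j=t_j$ on $T$ and $|w\cdot v_j|\le\frac12$ off $T$. This is \cite[Lemma 2.2]{CT}, combined with the restricted isometry bound $\delta_{3k}\le\frac14$ from \cite{BDDW}.

\medskip\noindent\textbf{(F6) Empirical processes.} For independent standard Gaussian $x_1,\dots,x_P\in\R^D$, the VC bound \cite[Section 8.3]{Ver} gives $\E\sup_w|\sum_i\sgn(w\cdot x_i)|\le C\sqrt{PD}$.

Next let $Z=\sup_f\sum_kf_k(\xi_k)$ be a supremum over a countable class, with independent $\xi_k$. Suppose that the summands are centred, $|f_k|\le2$, and $\sum_k\Var f_k(\xi_k)\le s^2$. Talagrand's inequality, in the form of \cite{KR}, implies $\PP\big(Z>2\E Z+C(s\sqrt t+t)\big)\le e^{-t}$ for all $t>0$.

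\end{document}
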